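# Variance Reduction Without Average Smoothness: The $n^{-1/2}$ Sample Rate from Unlabeled Data or a Known Gaussian Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ samples of a smooth nonconvex objective, stochastic gradient descent reaches gradient norm $O(n^{-1/4})$, and STORM reaches $O(n^{-1/3})$ under average smoothness. We show that the mean-estimation rate $\tilde O(n^{-1/2})$ is attainable without average smoothness, provided that samples may be reused and one of two kinds of side information is available.

In the main setting, the algorithm can draw from a reference distribution $Q$. The data distribution $\mathcal D$ satisfies $d\mathcal D/dQ\le C$, and the gradient variance under $Q$ is at most $\sigma^2$. In $K$-class classification, unlabeled inputs with random labels give $C=K$. We prove that $\tilde O(C\sigma^2/\varepsilon^2)$ samples from $\mathcal D$ suffice for gradient norm $\varepsilon$, regardless of the dimension, the smoothness constant and the initial gap. Under the $\mu$-Polyak–Łojasiewicz condition, the last iterate has gap $\tilde O(C\sigma^2/(\mu n))$. For $C\ge2$, both bounds are optimal up to logarithms. The nonconvex method also uses $\tilde O(\varepsilon^{-4})$ reference draws and $\tilde O(\varepsilon^{-6})$ gradient evaluations.

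In the second setting, the noise is Gaussian with known covariance across query points. The same rates then hold without reference data, with logarithmic dependence on the dimension and the remaining problem parameters.

## 1 Introduction

This paper studies the stochastic optimization problem
$$
\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E_{\xi\sim\mathcal D}[f(x;\xi)],
$$
where $F$ is $L$-smooth and $g(x,\xi)$ is an unbiased estimate of $\nabla F(x)$. The algorithm receives $n$ independent samples from $\mathcal D$ and may evaluate $g$ on each of them repeatedly. We ask how small the gradient norm, or the function gap, can be made in terms of $n$.

STORM (Cutkosky and Orabona, 2019) takes steps $x_{t+1}=x_t-\eta d_t$ with
$$
d_{t+1}=g(x_{t+1},\xi_{t+1})+\beta\bigl(d_t-g(x_t,\xi_{t+1})\bigr).
$$
The last term cancels noise when one sample has similar errors at nearby points. Average smoothness (AS), meaning $\mathbb E\|g(x,\xi)-g(y,\xi)\|^2\le\mathcal L^2\|x-y\|^2$, guarantees this. Jiang et al. (2026a) recently analyzed STORM with and without AS. With AS, they obtain gradient norm $O(n^{-1/3})$, and gap $O(\sigma^2/(\mu n))$ under the Polyak–Łojasiewicz (PL) condition. Without AS, their nonconvex rate is the $O(n^{-1/4})$ of SGD.

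Two questions follow. Can anything other than continuity of the noise reduce the number of samples? Can the nonconvex rate reach $n^{-1/2}$, the accuracy with which one gradient can be estimated at one fixed point?

We answer both affirmatively when the algorithm has information on how the noise at different points is correlated. The noise may be discontinuous in $x$, and we place no bound on the capacity of the model.

- **Gradient tracking.** With reference data (Assumption 5), $n$ samples estimate $\nabla F$ along an arbitrarily long, adaptively chosen trajectory, with average squared error $\tilde O(1/n)$. This is the main theorem.
- **Nonconvex objectives.** With reference data, $\tilde O(C\sigma^2/\varepsilon^2)$ samples give an $\varepsilon$-stationary point, whatever the values of $d$, $L$ and the initial gap. For classification with bounded gradients and a fixed number of classes, the method uses $\tilde O(\varepsilon^{-4})$ inputs, as SGD does, but only $\tilde O(\varepsilon^{-2})$ of them need labels.
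- **PL objectives.** With reference data, the last iterate has gap $\tilde O(C\sigma^2/(\mu n))$, with no condition-number factor.
- **Known Gaussian covariance.** Under Assumption 4, these rates hold with $C=1$ and no reference data. The logarithms then involve the dimension and the number of iterations.

A two-point argument shows that the sample rates are optimal up to logarithms. Table 1 compares them with earlier ones. We do not improve the number of gradient evaluations, and we make no claim about problems without side information.

**Table 1.** Dominant term as a function of the number $n$ of samples from $\mathcal D$. Nonconvex rows give the gradient norm and PL rows give the function gap. Our rows omit logarithms. In the reference-data rows, $\sigma^2$ is the variance under $Q$.

| Objective | Extra assumption | Rate | Method |
|---|---|---|---|
| Nonconvex | none | $n^{-1/4}$ | SGD, STORM |
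| Nonconvex | AS | $n^{-1/3}$ | STORM |
| Nonconvex | known Gaussian covariance | $\sigma n^{-1/2}$ | Theorem 3 |
| Nonconvex | reference data | $\sqrt C\sigma n^{-1/2}$ | Theorem 6 |
| $\mu$-PL | none | $L\sigma^2/(\mu^2n)$ | SGD |
| $\mu$-PL | AS | $\sigma^2/(\mu n)$ | STORM |
| $\mu$-PL | known Gaussian covariance | $\sigma^2/(\mu n)$ | Theorem 3 |
| $\mu$-PL | reference data | $C\sigma^2/(\mu n)$ | Theorem 8 |

## 2 Related work

**Variance reduction for nonconvex objectives.** SGD uses $O(\varepsilon^{-4})$ samples (Ghadimi and Lan, 2013). Under AS, SPIDER (Fang et al., 2018), the nested estimator of Zhou et al. (2018), and STORM use $\tilde O(\varepsilon^{-3})$. Jiang et al. (2026b) attain both rates without knowing whether AS holds. Arjevani et al. (2023) show that these exponents are optimal for stochastic gradient oracles. Their bounds do not limit the number of samples in our settings.

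**Sample complexity of stationarity.** Foster et al. (2019) prove an $\tilde O(\varepsilon^{-2})$ bound for convex problems and pose the nonconvex sample complexity as an open problem. Arjevani et al. (2020) and Arora et al. (2023) return to this question. Uniform convergence gives an $n^{-1/2}$ rate with polynomial dependence on $d$ (Mei et al., 2018). Dimension-free $n^{-1/2}$ rates are known for structured losses such as generalized linear models (Foster et al., 2018; Arora et al., 2023). Our losses need no such structure.

**The PL condition.** The noise term of SGD has order $L\sigma^2/(\mu^2n)$ (see Karimi et al., 2016), and Masiha et al. (2026) give a matching first-order lower bound. Under AS, PAGE (Li et al., 2021) and STORM (Jiang et al., 2026a) remove the factor $L/\mu$ from the leading term.

**Adaptive data analysis.** For bounded data, $\tilde O(\sqrt k/\varepsilon^2)$ samples answer $k$ adaptive queries to accuracy $\varepsilon$ (Bassily et al., 2016). Without side information, order $n^2$ queries defeat every mechanism in high dimension (Steinke and Ullman, 2015). Wang et al. (2016) study the worst single answer in a Gaussian model, whereas we control the average answer.

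Fitting a model to query residuals is the idea behind private multiplicative weights (Hardt and Rothblum, 2010) and multicalibration (Hébert-Johnson et al., 2018). Haghtalab et al. (2020) use bounded density ratios in a related way. Residual fitting takes about $\varepsilon^{-2}$ rounds, for which the generic bound above is $\tilde O(\varepsilon^{-3})$.

**Borrowed tools.** Lemma 1 is the classical energy inequality for least-mean-squares updates (Hassibi et al., 1996). Updating on a random subset of rounds comes from label-efficient prediction (Cesa-Bianchi et al., 2005). Our per-sample budget is the individual filter of Feldman and Zrnic (2021). Studying the data conditionally on the transcript follows Jung et al. (2020). To our knowledge, the cascade of estimators below, and the use of that posterior as a comparator for online learning, are new.

## 3 Assumptions

All maps are measurable. Assumption 2 holds throughout, and Assumption 1 holds in every optimization result. Assumptions 4 and 5 are alternative forms of side information.

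**Assumption 1 (Standard smoothness).** The gradient $\nabla F$ is $L$-Lipschitz, and $F^*=\inf F>-\infty$.

**Assumption 2 (Reusable samples).** For all $x$, $\mathbb E_{\mathcal D}\,g(x,\xi)=\nabla F(x)$. Given independent $\xi_1,\dots,\xi_n\sim\mathcal D$, the algorithm may evaluate $g(x,\xi_i)$ for any $x$ and $i$.

**Assumption 3 (PL condition).** For some $0<\mu\le L$ and all $x$, $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$.

**Assumption 4 (Known Gaussian covariance).** We have $g(x,\xi)=\nabla F(x)+A(x)\xi$, where $\xi\sim\mathcal N(0,I_M)$ is not observed. The map $A:\mathbb R^d\to\mathbb R^{d\times M}$ is known, and $\|A(x)\|_F\le\sigma$ for all $x$.

**Assumption 5 (Reference data).** The algorithm can draw independent samples from a distribution $Q$ and evaluate $g$ on them. Write $\bar g(x)=\mathbb E_Q\,g(x,\xi)$. For known $C\ge1$, $\sigma>0$ and $\tau\in[\sigma,\sqrt C\sigma]$, and for all $x$,
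$$
\frac{d\mathcal D}{dQ}\le C,\qquad
\mathbb E_Q\|g(x,\xi)-\bar g(x)\|^2\le\sigma^2,\qquad
\mathbb E_{\mathcal D}\|g(x,\xi)-\bar g(x)\|^2\le\tau^2 .
$$

The first two inequalities imply the third with $\tau=\sqrt C\sigma$, so $\tau$ only serves to sharpen the bounds. The reference mean $\bar g$ need not be close to $\nabla F$.

We write $\Delta_0=F(x_0)-F^*$ and $\kappa=L/\mu$. A *query rule* chooses each $x_t$ from $d_0,\dots,d_{t-1}$ and its own independent randomness. It may depend on $F$ and $\mathcal D$. *Weights* are fixed numbers $\omega_0,\dots,\omega_{T-1}\ge0$ whose sum is at most one.

## 4 Convergence with a Known Gaussian Covariance

We begin with the Gaussian case, which shows the mechanism in its simplest form.

### 4.1 Gradient Tracking

Reusing a batch is dangerous because the trajectory can move to points where that batch is inaccurate. We allow this to happen and learn the error of the batch online. A random half of the queries are also sent to a second batch, whose answers train a correction for the first. The second batch is corrected by a third, and so on. The last batch receives very few queries.

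The following lemma compares one level with the next. It is deterministic, so $w^*$ may depend on the entire run.

**Lemma 1.** Let $\mathcal K$ be a closed convex subset of a Hilbert space containing $0$ and $w^*$. Let $w_1=0$ and
$$
w_{i+1}=\Pi_{\mathcal K}\bigl(w_i-s^{-2}(e_i-e_i')\psi_i\bigr),
$$
where $\|\psi_i\|\le s$ and $e_i,e_i'\in\mathbb R$. Put $\chi_i=e_i-\langle\psi_i,w_i-w^*\rangle$. After any finite number of updates,
$$
\sum_i(e_i^2-e_i'^2)\le s^2\|w^*\|^2+2\sum_i\chi_i(e_i-e_i').
$$

**The estimator.** Fix $\bar\omega\in(0,1]$ with $\omega_t\le\bar\omega$ for all $t$. Set
$$
J=1+\lceil\log_2(d/\bar\omega)\rceil,\qquad b=\lfloor n/(J+1)\rfloor,\qquad s^2=\sigma^2/d .
$$
Form disjoint batches $0,\dots,J$ of size $b$. Let $g_j(x)$ be the average of $g(x,\cdot)$ over batch $j$, and initialize $w^j=0\in\mathbb R^M$.

At $x_t$, choose an orthonormal basis $v_1,\dots,v_d$ in which $A(x_t)A(x_t)^\top$ has constant diagonal. At most $d-1$ plane rotations construct such a basis. For $i=1,\dots,d$, do the following.

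1. Set $\psi=A(x_t)^\top v_i$, so that $\|\psi\|\le s$.
2. Independently draw $\ell\in\{0,\dots,J\}$ with $\Pr(\ell\ge j)=2^{1-j}\omega_t/\bar\omega$ for $1\le j\le J$.
3. For $j\le\ell$, compute $y^j=\langle v_i,g_j(x_t)\rangle+\langle\psi,w^j\rangle$.
4. For $j<\ell$, update $w^j\leftarrow w^j-s^{-2}(y^j-y^{j+1})\psi$.
5. Set the $v_i$-coordinate of $d_t$ to $y^0$.

**Theorem 2.** Under Assumptions 2 and 4, if $n\ge J+1$, then for every query rule,
$$
\sum_{t=0}^{T-1}\omega_t\,\mathbb E\|d_t-\nabla F(x_t)\|^2\le\frac{(T\bar\omega+2J)\sigma^2}{b}.
$$

**Core of the analysis.** Suppose a level receives $k$ queries. Only the projection of its noise onto their span matters. This projection has expected squared norm at most $k/b$, even for adaptive queries. The level receives about $k/2$ corrections, so Lemma 1 charges $2s^2/b$ to each, whatever $k$ is. The error of the next level enters with coefficient one. Errors therefore add across the levels instead of multiplying.

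### 4.2 Nonconvex and PL Objectives

**Theorem 3.** Under Assumptions 1, 2 and 4, run $x_{t+1}=x_t-d_t/L$, and suppose $n\ge J+1$.

**(Nonconvex)** With $\omega_t=\bar\omega=1/T$ and an independent uniform index $I\in\{0,\dots,T-1\}$,
$$
\mathbb E\|\nabla F(x_I)\|^2\le\frac{2L\Delta_0}{T}+O\!\left(\frac{\sigma^2\log^2(2dT)}{n}\right).
$$

**(PL)** If Assumption 3 also holds, take $\bar\omega=1/\kappa$ and $\omega_t=\bar\omega(1-\bar\omega)^{T-1-t}$. Then
$$
\mathbb E[F(x_T)-F^*]\le e^{-T/\kappa}\Delta_0+O\!\left(\frac{\sigma^2\log(2d\kappa)\,\bigl(T/\kappa+\log(2d\kappa)\bigr)}{\mu n}\right).
$$

**Remark.** The method makes at most $nT$ gradient evaluations. In the nonconvex case with $\varepsilon\le\min\{\sigma,\sqrt{L\Delta_0}\}$, this is $\tilde O(L\Delta_0\sigma^2/\varepsilon^4)$, as for SGD, on only $\tilde O(\sigma^2/\varepsilon^2)$ samples. Uniform convergence cannot explain Theorem 2. For $A(x)=\sigma e_1x^\top/\max\{1,\|x\|\}$, the largest error of the empirical mean has order $\sigma\sqrt{d/n}$.

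An example of Assumption 4 is nonlinear least squares, $f(x;\xi)=\frac12\|\Phi(x)-y^*-\xi\|^2$, with a known model $\Phi$ and an unknown signal $y^*$. There $-A(x)^\top$ is the Jacobian of $\Phi$.

## 5 Convergence with Reference Data

We now drop Gaussianity. The reference distribution supplies the inner product in which corrections are learned. The difficulty is that general samples can reveal much more than Gaussian ones, so the projection argument fails. We add noise to the answers, limit the total influence of each sample, and use a posterior density as the comparator.

### 5.1 Gradient Tracking

Pair each sample from $\mathcal D$ with an independent draw from $Q$. For a pair $z=(\xi,\xi')$, define
$$
h(x,z)=g(x,\xi)-g(x,\xi'),\qquad P=\mathcal D\otimes Q,\qquad R=Q\otimes Q,\qquad p=\frac{dP}{dR}\le C .
$$
Assumption 5 gives, for every $x$,
$$
\int h\,dP=\nabla F(x)-\bar g(x),\qquad \int\|h\|^2dR\le2\sigma^2,\qquad\int\|h\|^2dP\le2\tau^2. \tag{1}
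$$

Set $J=9+\lceil2\log_2(Cn)\rceil$, suppose $n\ge J$, and put
$$
b=\Bigl\lfloor\frac nJ\Bigr\rfloor,\quad k=\sqrt C\,b,\quad s^2=8J\sigma^2,\quad
\alpha^2=\frac{J\sqrt C\sigma\tau}{b},\quad \rho=\frac{b^2\alpha^2}{4J},\quad
N=\Bigl\lceil\frac{38C^2\sigma^2}{\alpha^2}\Bigr\rceil. \tag{2}
$$
Let $k_j=2^{1-j}k$. Form disjoint batches $S_1,\dots,S_J$ of $b$ pairs each. Each level $j=0,\dots,J-1$ keeps a function $w^j(z,a)$ with $a\in\{0,1\}$, initially zero. Level $0$ has no batch.

**The estimator.** Suppose $\omega_t\le1/k$ for all $t$. Each occurrence of $\widehat{\mathbb E}$ denotes an average over its own $N$ fresh pairs $z=(\xi,\xi')\sim R$. At $x_t$, do the following.

1. Output
$$d_t=\widehat{\mathbb E}\bigl[g(x_t,\xi')+w^0(z,0)\,h(x_t,z)\bigr].$$
2. Draw $v_t\sim\mathcal N(0,I_d)$ and set $\phi_t(z)=\langle v_t,h(x_t,z)\rangle$. Independently draw $\ell_t\in\{0,\dots,J\}$ with $\Pr(\ell_t\ge j)=k_j\omega_t$ for $1\le j\le J$. If $\ell_t=0$, end the step.
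3. Compute an answer $y_t^j$ for each $j\le\ell_t$, as follows. Put $a_t^0\equiv0$ and $Y_t^0=0$. For $1\le j<J$, put
$$
a_t^j(z)=\mathbf 1\Bigl\{\phi_t(z)^2+\sum_{i<t:\ \ell_i\ge j}\phi_i(z)^2\le\rho\Bigr\},\qquad
Y_t^j=\frac1b\sum_{z\in S_j}a_t^j(z)\phi_t(z)+\alpha\zeta_t^j,
$$
with fresh $\zeta_t^j\sim\mathcal N(0,1)$. For $0\le j<J$, the answer is
$$
y_t^j=Y_t^j+\widehat{\mathbb E}\bigl[\phi_t(z)\,w^j(z,a_t^j(z))\bigr].
$$
Level $J$ answers $b^{-1}\sum_{z\in S_J}\phi_t(z)$ on its first call and $0$ on later calls.
4. For $j<\ell_t$, let $\psi_t^j(z,a)=\phi_t(z)\mathbf 1\{a=a_t^j(z)\}$, and update pointwise:
$$
w^j\leftarrow\operatorname{clip}_{[-3C,\,3C]}\bigl(w^j-s^{-2}(y_t^j-y_t^{j+1})\psi_t^j\bigr).
$$

The functions $w^j$ are stored as lists of updates. To evaluate one at a new pair, we replay its updates at that pair.

**Theorem 4 (Main theorem).** Under Assumptions 2 and 5, let $n\ge J$. For every $T$, every query rule, and all weights with $\omega_t\le1/k$,
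$$
\sum_{t=0}^{T-1}\omega_t\,\mathbb E\|d_t-\nabla F(x_t)\|^2\le\mathcal E_n:=\frac{2600\,J^3\sqrt C\,\sigma\tau}{n}.
$$
In expectation, the estimator uses at most $n+2N(T+3k)$ draws from $Q$ and $O(JkNT+kn)$ evaluations of $g$.

**Remark.** The error $\mathcal E_n$ depends on neither $T$ nor $d$. The proof uses only second moments. It does not use smoothness, or the fact that the mean of $g$ is a gradient.

The next lemma replaces the Gaussian projection argument.

**Lemma 5.** Let $z_1,\dots,z_b\sim P$, standard normals $\zeta_t$, and a random element $U$ be independent. For $0\le t<T$, let the function $\phi_t$ be determined by $U,Y_0,\dots,Y_{t-1}$, and set
$$
a_t(z)=\mathbf 1\Bigl\{\sum_{i\le t}\phi_i(z)^2\le\rho\Bigr\},\qquad
Y_t=\frac1b\sum_{i=1}^ba_t(z_i)\phi_t(z_i)+\alpha\zeta_t,\qquad \rho=\frac{b^2\alpha^2}{4J}.
$$
Suppose that $\mathbb E\sum_t\int\phi_t^2\,dP\le\Gamma$ in the modified experiment where the summand $i=1$ is deleted from every $Y_t$.

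Then, given $(U,Y)$, all $z_i$ have the same conditional density $r$ with respect to $P$, and
$$
\mathbb E\int(\sqrt r-1)^2dP\le\frac{2\Gamma}{b^2\alpha^2},\qquad
\mathbb E\Bigl[\int r^JdP\Bigm|U\Bigr]\le e^{J/2}.
$$

**Core of the analysis.** In hindsight, a reused batch looks like a sample from $rP$ instead of $P$. One correction, $(1-r)p$, removes this bias from all of its answers at once. A second correction restores the pairs whose budget $\rho$ has run out.

By Lemma 5, the two corrections at level $j$ have expected squared norm $\tilde O(C\tau^2k_j/(b^2\alpha^2))$, after a negligible truncation. This is proportional to the number of queries, as in the Gaussian case. Each level therefore adds
$$
O(\alpha^2)+\tilde O\bigl(C\sigma^2\tau^2/(b^2\alpha^2)\bigr)
$$
to the average squared error, and (2) balances the two terms. Level $0$ learns $p$ itself. The direction $v_t$ turns its vector error into a scalar with the same second moment, which removes the dimension.

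### 5.2 Nonconvex Objectives

**Theorem 6.** Under Assumptions 1, 2 and 5, let $n\ge J$, $T\ge k$ and $\omega_t=1/T$. Run $x_{t+1}=x_t-d_t/L$. An independent uniform index $I\in\{0,\dots,T-1\}$ satisfies
$$
\mathbb E\|\nabla F(x_I)\|^2\le\frac{2L\Delta_0}{T}+\mathcal E_n .
$$
Consequently, for $0<\varepsilon\le\sigma$, we obtain $\mathbb E\|\nabla F(x_I)\|\le\varepsilon$ from
$$
n=O\!\left(\frac{\sqrt C\,\sigma\tau}{\varepsilon^2}\log^3\frac{2C\sigma}{\varepsilon}\right)
\le O\!\left(\frac{C\sigma^2}{\varepsilon^2}\log^3\frac{2C\sigma}{\varepsilon}\right)
$$
samples from $\mathcal D$. The expected number of reference draws is $\tilde O\bigl(C^2\sigma^2(L\Delta_0+C\sigma\tau)/\varepsilon^4\bigr)$. The expected number of gradient evaluations is at most $\tilde O(C\sigma\tau/\varepsilon^2)$ times this bound.

**Corollary 7 (Unlabeled data).** Let $\xi$ consist of an input and a label in $\{1,\dots,K\}$, and let Assumptions 1 and 2 hold. Suppose that $\|g(x,\xi)-c(x)\|\le G$ for some function $c$, all $x$, and all input–label pairs. For $0<\varepsilon\le G$, a point with expected gradient norm at most $\varepsilon$ can be found from
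$$
\tilde O\bigl(\sqrt K\,G^2/\varepsilon^2\bigr)
$$
labeled examples and an expected $\tilde O\bigl(K^2G^2(L\Delta_0+KG^2)/\varepsilon^4\bigr)$ unlabeled inputs from the same input distribution.

**Remark.** The labeled examples are ordinary independent samples, and the labels may depend on the inputs in any way. No auxiliary predictor is needed. Sample gradients may be discontinuous, as long as they are unbiased and $F$ is smooth.

### 5.3 Objectives Satisfying the PL Condition

Geometric weights place the accuracy of the estimator near the end of the run. This gives a guarantee for the last iterate.

**Theorem 8.** Under Assumptions 1, 2, 3 and 5, let $n\ge J$. Run $x_{t+1}=x_t-\eta d_t$ with
$$
\eta=\min\{1/L,\ 1/(\mu k)\},\qquad\omega_t=\mu\eta(1-\mu\eta)^{T-1-t}.
$$
For every $T\ge1$,
$$
\mathbb E[F(x_T)-F^*]\le\exp\Bigl(-\frac{T}{\max\{\kappa,k\}}\Bigr)\Delta_0+\frac{\mathcal E_n}{2\mu}.
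$$

**Remark.** The condition number affects only the number of iterations. The sample size need not exceed any power of $\kappa$ before the rate applies.

### 5.4 Optimality

**Theorem 9.** Fix $\mu,\sigma>0$ and $n\ge1$. Consider either Assumption 5 with $C\ge2$ and $\tau=\sqrt C\sigma$, or Assumption 4 with the convention $C=1$. For every algorithm, even one that knows $Q$ or $A$ exactly, there is an instance
$$
F(x)=\mu x^2/2-\theta x\ \text{ on }\mathbb R,\qquad x_0=0,\qquad \Delta_0\le C\sigma^2/(8\mu n),
$$
on which its output $\hat x$ satisfies
$$
\mathbb E|F'(\hat x)|\ge\sqrt{\frac{C\sigma^2}{48n}},\qquad
\mathbb E[F(\hat x)-F^*]\ge\frac{C\sigma^2}{96\mu n}.
$$

**Remark.** This is the standard mean-estimation bound. Together with the upper bounds, it shows that in both settings an arbitrary smooth nonconvex objective needs no more samples than a one-dimensional quadratic, up to logarithms.

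## 6 Conclusion

Reference data or a known Gaussian covariance can take the place of average smoothness. Either one gives the optimal sample rate, up to logarithms, for nonconvex and PL objectives. We have not determined whether the logarithms or the factor $\sqrt K$ in Corollary 7 are necessary. It also remains open whether the reference-data method can be run with $\tilde O(\varepsilon^{-4})$ gradient evaluations.

## A Proof of Lemma 1

Projection does not increase the distance to $w^*$. Using $\|\psi_i\|\le s$ and $\langle\psi_i,w_i-w^*\rangle=e_i-\chi_i$, we get
$$
\begin{aligned}
s^2\|w_{i+1}-w^*\|^2-s^2\|w_i-w^*\|^2
&\le-2(e_i-e_i')(e_i-\chi_i)+(e_i-e_i')^2\\
&=-(e_i^2-e_i'^2)+2\chi_i(e_i-e_i').
\end{aligned}
$$
Sum over $i$ and drop the final squared distance. ∎

## B Proof of Theorem 2

Let $\bar\xi_j\sim\mathcal N(0,I_M/b)$ be the mean noise of batch $j$. For each scalar query $(t,i)$, define $y^j$ by the formula in step 3 for every $j$, whether or not level $j$ is called. Its error is
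$$
e^j_{t,i}=y^j-\langle v_i,\nabla F(x_t)\rangle=\langle\psi,\bar\xi_j+w^j\rangle .
$$
These errors are independent of the current draw $\ell$. Put
$$
E_j=\sum_{t,i}\frac{\omega_t}{d}\,\mathbb E(e^j_{t,i})^2,\qquad k_j=\frac{2^{1-j}d}{\bar\omega}\quad(j\ge1).
$$
The quantity to be bounded is $dE_0$. A query at time $t$ reaches level $j\ge1$ with probability $k_j\omega_t/d$. Thus level $j\ge1$ receives at most $k_j$ queries in expectation, and $k_J\le1$. Level $0$ receives $k_0:=dT$ queries.

*The noise on an adaptive span.* Fix $j$ and condition on all randomness outside batch $j$. This fixes which queries reach level $j$. The run depends on $\bar\xi_j$ only through the values $\langle\psi,\bar\xi_j\rangle$ at those queries.

Apply Gram–Schmidt to their vectors $\psi$, in order. Each new unit vector is determined by the earlier coefficients of $\bar\xi_j$ and is orthogonal to the earlier vectors. Its own coefficient is therefore conditionally $\mathcal N(0,1/b)$. If $\Pi_j$ is the projection onto the final span, it follows that
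$$
\mathbb E\|\Pi_j\bar\xi_j\|^2\le k_j/b .
$$

*Consecutive levels.* For $j<J$, apply Lemma 1 to the updates of level $j$, with $\mathcal K=\mathbb R^M$, $e=e^j$, $e'=e^{j+1}$ and $w^*=-\Pi_j\bar\xi_j$. Every $\chi$ is zero. Take expectations, use the independence of $\ell$, and divide by $k_{j+1}$:
$$
E_j\le E_{j+1}+\frac{s^2k_j}{bk_{j+1}} .
$$
The ratio $k_j/k_{j+1}$ equals $T\bar\omega$ for $j=0$ and $2$ otherwise.

*The last level.* Here $w^J=0$. For a given query, apply the span argument to the earlier queries that reached level $J$, followed by the current $\psi$. This gives $\mathbb E(e^J_{t,i})^2\le s^2(k_J+1)/b\le2s^2/b$.

Adding the inequalities gives $E_0\le s^2(T\bar\omega+2J)/b$. Multiply by $d$. ∎

## C Proof of Lemma 5

Fix $U$. For $S=(z_1,\dots,z_b)$ and a possible answer sequence $y$, write $m_t(S,y)=b^{-1}\sum_ia_t(z_i)\phi_t(z_i)$. This depends on $y$ only through $y_0,\dots,y_{t-1}$. Given $S$, the answers have density
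$$
\pi_S(y)=\prod_t\varphi_\alpha\bigl(y_t-m_t(S,y)\bigr),
$$
where $\varphi_\alpha$ is the $\mathcal N(0,\alpha^2)$ density.

Let $\pi_z$ be the average of $\pi_S$ over $z_2,\dots,z_b$ with $z_1=z$, and let $\pi=\int\pi_z\,dP(z)$. Let $\pi_\circ$ be the answer density in the modified experiment. By Bayes' formula and symmetry, each $z_i$ has conditional density $r(z)=\pi_z(Y)/\pi(Y)$.

*The first bound.* Write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. The triangle inequality and convexity of $H^2$ give
$$
\mathbb E\Bigl[\int(\sqrt r-1)^2dP\Bigm|U\Bigr]=\int H^2(\pi_z,\pi)\,dP(z)\le4\int H^2(\pi_z,\pi_\circ)\,dP(z).
$$
Now use $H^2\le\mathrm{KL}$, joint convexity of KL over $z_2,\dots,z_b$, and the chain rule for the Gaussian factors:
$$
H^2(\pi_z,\pi_\circ)\le\mathrm{KL}(\pi_\circ\|\pi_z)\le\frac1{2b^2\alpha^2}\,\mathbb E_{\pi_\circ}\sum_t\phi_t(z)^2 .
$$
Integrating over $z$ and $U$ proves the first bound.

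*The second bound.* The conditional expectation in question equals $\iint\pi_z^J\pi^{1-J}\,dy\,dP(z)$. The map $(u,v)\mapsto u^Jv^{1-J}$ is jointly convex for $u,v>0$. It therefore suffices to bound $\int\pi_S^J\pi_{S'}^{1-J}dy$ when $S$ and $S'$ differ only in their first entry.

Put $D_t=(m_t(S,y)-m_t(S',y))/\alpha$. The definition of $a_t$ gives $\sum_ta_t(z)\phi_t(z)^2\le\rho$ for every $z$ and $y$. Hence $\sum_tD_t^2\le4\rho/(b^2\alpha^2)=1/J$. Completing the square gives
$$
\pi_S^J\pi_{S'}^{1-J}
=\exp\Bigl(\frac{J(J-1)}2\sum_tD_t^2\Bigr)
\prod_t\varphi_\alpha\bigl(y_t-Jm_t(S,y)+(J-1)m_t(S',y)\bigr).
$$
The exponential is at most $e^{J/2}$. The product is a probability density in $y$, as one sees by integrating from the last coordinate to the first. ∎

## D Proof of Theorem 4

We repeatedly use
$$
J\ge9,\qquad2^J\ge512C^2n^2,\qquad\alpha^2\ge J^2\sqrt C\sigma^2/n. \tag{3}
$$
Let $\mathcal H$ be the Hilbert space of functions $w(z,a)$ with $\|w\|^2=\sum_{a=0}^1\int w(z,a)^2dR$. Clipping is the projection onto $\mathcal K=\{w:|w|\le3C\}$. Also $\|\psi_t^j\|=\|\phi_t\|_{L^2(R)}$. We write $w_t^j$ for the state at the start of step $t$.

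### D.1 Reduction to scalar errors

By (1), the conditional mean of $d_t-\nabla F(x_t)$ is
$$
\bar e_t=\int h(x_t,z)\bigl(w_t^0(z,0)-p(z)\bigr)dR(z),\qquad\text{and}\qquad\|\bar e_t\|^2\le32C^2\sigma^2 .
$$
The conditional variance of $d_t$ is at most $(2\sigma^2+36C^2\sigma^2)/N\le\alpha^2$.

Given $x_t$, we have $\|\phi_t\|^2_{L^2(R)}=v_t^\top\Sigma v_t$ for a positive semidefinite $\Sigma$ with trace at most $2\sigma^2$. If $\lambda_i$ are its eigenvalues, then
$$
\mathbb E\exp\bigl(v_t^\top\Sigma v_t/(8\sigma^2)\bigr)=\prod_i\bigl(1-\lambda_i/(4\sigma^2)\bigr)^{-1/2}\le\sqrt2 .
$$
So $\|\phi_t\|_{L^2(R)}>s$ has conditional probability at most $\sqrt2e^{-J}\le2^{-J}$.

For the analysis only, define an *auxiliary run* that replaces $\phi_t$ by zero whenever its norm exceeds $s$. With shared randomness, the two runs have the same states unless a replacement occurs at a step with $\ell_t\ge1$. That event has probability at most $k2^{-J}$. It changes $\mathbb E\sum_t\omega_t\|\bar e_t\|^2$ by at most $32C^2\sigma^2k2^{-J}$, which is at most $\alpha^2$ by (3).

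We now work with the auxiliary run. Define $y_t^j$ by step 3 for all $t$ and $j$, including levels that are not called. Put
$$
\theta_t=\int\phi_t\,dP,\qquad e_t^j=y_t^j-\theta_t,\qquad E_j=\sum_t\omega_t\,\mathbb E(e_t^j)^2 .
$$
All $e_t^j$ have finite second moments and are independent of $\ell_t$.

Given the past and $v_t$, the mean of $e_t^0$ is $\langle v_t,\bar e_t\rangle$ unless $\phi_t$ was replaced. Since $\mathbb E_{v}\langle v,\bar e_t\rangle^4=3\|\bar e_t\|^4$, Cauchy–Schwarz gives
$$
\mathbb E(e_t^0)^2\ge\bigl(1-\sqrt{3\cdot2^{-J}}\bigr)\mathbb E\|\bar e_t\|^2\ge\tfrac12\mathbb E\|\bar e_t\|^2 .
$$
The actual run therefore satisfies
$$
\sum_t\omega_t\,\mathbb E\|d_t-\nabla F(x_t)\|^2\le2E_0+2\alpha^2. \tag{4}
$$

### D.2 The comparator for a middle level

Fix $1\le j<J$. We drop the superscript $j$ from $a_t,Y_t,\zeta_t,\psi_t$ and $w_t$. Let $U$ contain all randomness except $S_j$ and the noises $\zeta_t$ of this level.

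Apply Lemma 5 to the queries $\phi_t\mathbf 1\{\ell_t\ge j\}$. Its $a_t$ and $Y_t$ agree with ours whenever $\ell_t\ge j$, and these are the only steps used below. Let $\mathcal G$ be the $\sigma$-field generated by $U$ and the answers in that lemma. The trajectory, and every answer that is actually computed, are $\mathcal G$-measurable.

Both in the run and in the modified experiment of Lemma 5, $v_t$ and $\ell_t$ are independent of the past. Hence (1) gives, in both,
$$
\mathbb E\sum_t\mathbf 1\{\ell_t\ge j\}\int\phi_t^2\,dP\le\Gamma:=2\tau^2k_j .
$$
Let $B=\{z:\sum_{t:\ell_t\ge j}\phi_t(z)^2>\rho\}$ be the set of pairs whose budget runs out. Markov's inequality gives $\mathbb E\,P(B)\le\Gamma/\rho$. Define
$$
w^\circ(\cdot,1)=(1-r)p,\qquad w^*(\cdot,1)=(1-\min\{r,4\})p,\qquad w^\circ(\cdot,0)=w^*(\cdot,0)=\mathbf 1_Bp .
$$
Then $w^*\in\mathcal K$. We need three facts about these functions.

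*The comparator is small.* We have $(1-\min\{r,4\})^2\le9(\sqrt r-1)^2$ and $p^2\,dR\le C\,dP$. Lemma 5 gives
$$
\mathbb E\|w^*\|^2\le\frac{(18+4J)C\Gamma}{b^2\alpha^2}\le\frac{24JC\tau^2k_{j+1}}{b^2\alpha^2}.
$$
By (2), this means
$$
s^2\,\mathbb E\|w^*\|^2\le192\,\alpha^2k_{j+1}. \tag{5}
$$

*The truncation is negligible.* We have $(r-4)_+^2\le4^{2-J}r^J$ and $\sqrt e/4\le1/2$. Lemma 5 gives
$$
\mathbb E\bigl[\|w^*-w^\circ\|^2\bigm|U\bigr]\le16C\,2^{-J}. \tag{6}
$$

*The untruncated comparator removes the bias.* Suppose $\ell_t\ge j$. Then $a_t(z)=0$ implies $z\in B$, so
$$
\langle\psi_t,w^\circ\rangle=\int a_t\phi_t(1-r)\,dP+\int(1-a_t)\phi_t\,dP=\theta_t-\int a_t\phi_t\,r\,dP .
$$
The function $a_t\phi_t$ is bounded and $\mathcal G$-measurable. Each member of $S_j$ has conditional law $rP$. The last integral is therefore $\mathbb E[Y_t-\alpha\zeta_t\mid\mathcal G]$, and
$$
Y_t-\theta_t+\langle\psi_t,w^\circ\rangle=\alpha\,\mathbb E[\zeta_t\mid\mathcal G]. \tag{7}
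$$

### D.3 Comparison of consecutive levels

Continue with $1\le j<J$. Let $I_t=\mathbf 1\{\ell_t\ge j+1\}$, so that $\mathbb EI_t=k_{j+1}\omega_t$. Write
$$
y_t^j=Y_t+\langle\psi_t,w_t\rangle+\nu_t,
$$
where $\nu_t$ is the error of the fresh reference average. It has conditional mean zero, and $\mathbb E\nu_t^2\le18C^2\sigma^2/N\le\alpha^2$.

Apply Lemma 1 to the steps with $I_t=1$ and take expectations:
$$
k_{j+1}(E_j-E_{j+1})\le s^2\,\mathbb E\|w^*\|^2+2\sum_t\mathbb E\bigl[I_t\chi_t(y_t^j-y_t^{j+1})\bigr]. \tag{8}
$$
On these steps, (7) gives
$$
\chi_t=\alpha\,\mathbb E[\zeta_t\mid\mathcal G]+\nu_t+\delta_t,\qquad\delta_t=\langle\psi_t,w^*-w^\circ\rangle .
$$
We bound the three contributions in turn.

*The added noise.* The variable $I_t(y_t^j-y_t^{j+1})$ is $\mathcal G$-measurable, so the conditional expectation may be removed. The noise $\zeta_t$ is independent of the pair $(I_t,\ y_t^j-y_t^{j+1}-\alpha\zeta_t)$. Thus
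$$
\mathbb E\bigl[I_t\,\alpha\,\mathbb E[\zeta_t\mid\mathcal G]\,(y_t^j-y_t^{j+1})\bigr]=\alpha^2\,\mathbb EI_t .
$$

*The reference average.* Neither $I_t$ nor $y_t^j-y_t^{j+1}-\nu_t$ depends on the fresh pairs that produce $\nu_t$. Thus
$$
\mathbb E\bigl[I_t\nu_t(y_t^j-y_t^{j+1})\bigr]=\mathbb E[I_t\nu_t^2]\le\alpha^2\,\mathbb EI_t .
$$

*The truncation.* Young's inequality gives
$$
2\delta_t(y_t^j-y_t^{j+1})\le\frac{(e_t^j)^2+(e_t^{j+1})^2}{2J}+4J\delta_t^2 .
$$
Since $I_t$ is determined by $U$, (6) and (3) give
$$
4J\,\mathbb E[I_t\delta_t^2]\le512J^2C\sigma^22^{-J}\,\mathbb EI_t\le\alpha^2\,\mathbb EI_t .
$$

Insert these bounds and (5) into (8). Dividing by $k_{j+1}$ and using $\sum_t\omega_t\le1$, we obtain
$$
\Bigl(1-\frac1{2J}\Bigr)E_j\le\Bigl(1+\frac1{2J}\Bigr)E_{j+1}+197\alpha^2. \tag{9}
$$

### D.4 The first and last levels

For $j=0$, take $w^*(\cdot,0)=p$ and $w^*(\cdot,1)=0$. Then $\|w^*\|^2\le C$ and $\langle\psi_t^0,w^*\rangle=\theta_t$, so $\chi_t=\nu_t$. The same argument gives
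$$
E_0\le E_1+\frac{s^2C}{k}+2\alpha^2\le E_1+10\alpha^2,
$$
where we used $\tau\ge\sigma$. In particular, (9) also holds for $j=0$.

If level $J$ has not been called before time $t$, then $\phi_t$ is independent of $S_J$. This event contributes at most $2\tau^2/b$ to $\mathbb E(e_t^J)^2$. The complementary event has probability at most $k_J\le1/b$. On it, $e_t^J=-\theta_t$, and averaging over $v_t$ bounds $\theta_t^2$ by $2\tau^2$. Since $\tau\le\sqrt C\sigma$,
$$
E_J\le4\tau^2/b\le\alpha^2 .
$$

### D.5 Summation and cost

For $J\ge9$, we have $\bigl(\frac{2J+1}{2J-1}\bigr)^J\le e^{18/17}<3$ and $197/(1-\frac1{2J})\le209$. Iterating (9) gives
$$
E_0\le3(\alpha^2+209J\alpha^2)\le630J\alpha^2 .
$$
By (4) and $b\ge n/(2J)$, the weighted error is at most
$$
1262J\alpha^2\le\frac{2524J^3\sqrt C\sigma\tau}{n}\le\mathcal E_n .
$$

Pairing uses at most $n$ reference draws. Step 1 uses $T$ reference averages. Step 3 uses at most $k+\sum_jk_j\le3k$ averages in expectation. Each average uses $2N$ draws, which gives the stated count.

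Let $m$ be the number of steps with $\ell_t\ge1$, so that $\mathbb Em\le k$. Replaying the updates at one reference pair takes $O(m+1)$ evaluations of $g$, and there are at most $(J+1)NT$ such pairs. The stored batches take $O(n)$ evaluations at each of the $m$ steps. Since $k\ge1$, the expected total is $O(JkNT+kn)$. ∎

## E Proofs of Theorems 3, 6 and 8 and Corollary 7

For $\eta\le1/L$, smoothness and the identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ give the usual descent inequality
$$
F(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2+\frac\eta2\|d_t-\nabla F(x_t)\|^2 .
$$
Summing it with $\eta=1/L$ gives
$$
\mathbb E\|\nabla F(x_I)\|^2\le\frac{2L\Delta_0}{T}+\frac1T\sum_t\mathbb E\|d_t-\nabla F(x_t)\|^2. \tag{10}
$$
Under the PL condition, unrolling it instead gives
$$
\mathbb E[F(x_T)-F^*]\le(1-\mu\eta)^T\Delta_0+\frac1{2\mu}\sum_t\mu\eta(1-\mu\eta)^{T-1-t}\,\mathbb E\|d_t-\nabla F(x_t)\|^2. \tag{11}
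$$
The weights in (11) are at most $\mu\eta$ and have sum at most one.

The update $x_{t+1}=x_t-\eta d_t$ is a query rule. Substituting Theorem 2 into (10) and (11), with $b\ge n/(2J+2)$, proves Theorem 3. Substituting Theorem 4 proves the first bound of Theorem 6 and all of Theorem 8.

For the complexity in Theorem 6, choose $n$ of the stated order so that $n\ge J$ and $\mathcal E_n\le\varepsilon^2/2$. Take $T=\lceil\max\{k,\,4L\Delta_0/\varepsilon^2\}\rceil$. By (2),
$$
k\le\sqrt C\,n=\tilde O(C\sigma\tau/\varepsilon^2),\qquad
N\le\lceil38C^{3/2}\sigma n/\tau\rceil=\tilde O(C^2\sigma^2/\varepsilon^2).
$$
The remaining counts follow from Theorem 4.

For Corollary 7, let $Q$ attach an independent uniform label to an unlabeled input. The density $d\mathcal D/dQ$ is $K$ times the conditional probability of the label, so we may take $C=K$. Since $\|g(x,\xi)-\bar g(x)\|\le2G$, we may take $\sigma=\tau=2G$. Apply Theorem 6. ∎

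## F Proof of Theorem 9

In each setting we construct two instances, with $\theta=\pm\theta_0$.

*Reference data.* Let $\xi\in\{-1,0,1\}$, with $Q(1)=Q(-1)=1/C$. Put $c=\sigma\sqrt{C/2}$ and $g(x,\xi)=\mu x-c\xi$. The variance under $Q$ is $\sigma^2$.

Let $\mathcal D_\pm$ be supported on $\{-1,1\}$ with mean $\pm u$, where $u^2=1/(6n)$. Both density ratios are at most $C$, and $\theta_0^2=c^2u^2=C\sigma^2/(12n)$. The divergence per sample is
$$
\mathrm{KL}(\mathcal D_+\|\mathcal D_-)=u\log\frac{1+u}{1-u}\le3u^2=\frac1{2n}.
$$

*Gaussian noise.* Put $g(x,\xi)=\mu x-\theta+\sigma\xi$ and $\theta_0^2=\sigma^2/(4n)$. A sample reveals one $\mathcal N(\theta,\sigma^2)$ observation. The divergence per sample is $2\theta_0^2/\sigma^2=1/(2n)$.

In both settings, $\Delta_0=\theta_0^2/(2\mu)\le C\sigma^2/(8\mu n)$. By Pinsker's inequality, the two laws of the data are within total variation $1/2$. For every $x$,
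$$
|\mu x-\theta_0|+|\mu x+\theta_0|\ge2\theta_0 .
$$
The two expected gradient norms therefore sum to at least $\theta_0$. One of them is at least $\theta_0/2\ge\sqrt{C\sigma^2/(48n)}$. The bound on the gap follows from $F-F^*=(F')^2/(2\mu)$ and Jensen's inequality. ∎
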